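# THE CUT-OFF POINT FOR COMBINATORIAL GROUP TESTING IS ASYMPTOTICALLY BELOW 0.3339

Claude

*Autonomous unpublished manuscript*

**Abstract**

In combinatorial group testing, $K$ of $N$ objects are essential (defective). A learner who knows $K$ has to find them by adaptive queries, each of which tells whether a chosen set contains an essential object. Individual testing takes $N-1$ queries and is conjectured to be optimal in the worst case iff $K/N\ge 1/3$. Fischer, Klasner, and Wegener proved this for queries of size at most 2. For queries of arbitrary size the best published threshold is about $0.369$, for large $N$. Here it is proved, without any restriction on the queries, that individual testing is optimal if $K<N\le 2.995K$ and $N$ is large. Hence the asymptotic cut-off point lies between $1/3$ and $0.3339$.

**Keywords:** Combinatorics, Group testing, Cut-off point, Adversary strategies.

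## 1. INTRODUCTION

Group testing goes back to Dorfman (1943), who proposed to screen blood samples in pools. Pooling pays only if infections are rare enough. For objects which are essential independently with a given probability, Ungar (1960) showed that it stops paying, on average, at the probability $\frac12(3-\sqrt5)$.

In the combinatorial setting exactly $K$ of $N$ objects are essential, where $0<K<N$. A query is a set of objects. Its answer is 1 if it contains an essential object and 0 otherwise. Let $M(K,N)$ be the least worst case number of queries of a learning strategy. Clearly $M(K,N)\le N-1$.

Hu, Hwang, and Wang (1981) showed that $M(K,N)<N-1$ for $N>3K$. They conjectured that $M(K,N)=N-1$ for $N\le 3K$ and proved this for $N\le 2.5K$. The factor was raised to $21/8$ by Du and Hwang (1982), and to $43/16$ for $K\ge193$ by Leu, Lin, and Weng (2002). Riccio and Colbourn (2000) reached $\log_{3/2}3\approx2.7095$ for large $N$, which Aldridge, Johnson, and Scarlett (2019) list as the best known bound. Fischer, Klasner, and Wegener (1999) obtained the factor 3 for queries of size at most 2, and the factor $2+1/(l-1)$ for queries of size at most $l$.

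We obtain the factor $2.995$ for arbitrary queries and large $N$. The conjecture itself remains open.

Our adversary works in two phases. In Section 2 we describe the first phase, in which the queries answered by 1 are kept in a simple shape. It extends the balancing adversary of Fischer, Klasner, and Wegener. It also uses the observation of Hu, Hwang, and Wang that the next query meeting a set known to contain an essential object can be made useless. In Section 3 we describe the second phase, which allows arbitrary overlaps and is guided by weights depending on a parameter. In Section 4 we show that each query has an answer which preserves the weight. In Section 5 we steer the parameter, in the spirit of Blackwell (1956), and prove the main theorem. Finally, we discuss where the remaining $0.005$ is lost.

## 2. A SIMPLE ADVERSARY STRATEGY

A *position* $(H,k,t)$ consists of two integers and a hypergraph $H$ on the $n$ unclassified objects. The edges have size at least 2 and may be repeated. Each edge is known to contain an essential object. A *cover* is a set meeting all edges, and it is *admissible* if its size is at most $k$. The position is *solvable* if each admissible cover can be identified with at most $t$ queries.

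The learner follows an optimal strategy for the current position and never asks a query whose answer is known. In particular, no query contains an edge. The adversary may classify objects, shrink edges, and decrease $k$, since all this preserves solvability. If $n>0$ and some cover has size less than $k$, then there are two admissible covers, so the learner has to ask another query.

The following reduction is due to Hwang, Song, and Du (1981). We include a proof.

**Lemma 1:** If $M(K,N)\le N-2$, the position $(H,K,N-1)$ with $N$ objects and no edges is solvable.

**Proof:** Run an optimal strategy for exactly $K$ essential objects on a set $S$ with $|S|\le K$. It ends with a unique consistent $K$-set $A$. If more than $K$ objects lie in no query answered by 0, uniqueness gives $S=A$.

Otherwise $S\subseteq A$, and it suffices to test individually the set $A_0$ of those $v\in A$ for which $A-v$ is consistent. The last query was answered by 0 and contained an object $v'$ not excluded before. The sets $A-v+v'$, $v\in A_0$, are consistent with the opposite last answer. Separating them takes $|A_0|-1$ queries, since a query missing two of them misses all. So we use at most $M(K,N)+1$ queries. $\square$

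In the first phase an object is *free*, a *leaf*, or a *link* if it lies in 0, 1, or 2 edges, respectively. The edges form disjoint *chains*. A chain is a sequence of edges in which consecutive edges share one link and other edges are disjoint. Its first and last edge are pairs or triples, and its other edges are pairs. Whenever a triple gets a second link, the adversary removes the third object from it.

Let $T$ be the number of queries counted so far and $m$ the number of edges. Let $d$ and $g$ be the numbers of objects classified as essential and non-essential, and let $\ell$ be the number of leaves lying in pairs. The adversary watches the parameters

$$Y=2(T-m-d-g)+\ell,\qquad C=6(T-m)-14d-2g-\ell .$$

A query $Q$ is treated by the first case which applies.

**Case 1** $Q$ contains a link. Answer 1 and classify the link as essential.

**Case 2** $Q$ meets a chain consisting of one pair. Answer 1 and classify a queried object of the pair as essential.

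**Case 3** $Q$ contains two leaves of one triple. Answer 1 and shrink the triple to these leaves.

**Case 4** $Q$ contains leaves from both ends of a chain. Answer 1 and join them by a pair, which gives a cycle. Count one further query and classify one object of the cycle as essential.

**Case 5** $|Q|=1$. Answer 0. If the object lies in a pair, classify its partner as essential.

**Case 6** $Q$ contains three free objects. Answer 1 and make them a triple.

**Case 7** $Q$ contains a leaf $v$ of a pair. Answer 1. Either (I) classify $v$ as essential, or (II) join $v$ by a pair to another object of $Q$.

**Case 8** $Q$ contains two leaves, or one leaf and two free objects. Answer 1 and make these objects an edge.

**Case 9** $Q$ consists of a free object and a second object, which is free or a leaf of a triple. Either (I) answer 1 and make $Q$ an edge, or (II) answer 0.

In Cases 7 and 9 the adversary takes option (I) iff $Y\le1$.

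The further query in Case 4 is justified as follows. A cycle has several minimum covers, so the learner must query it at some time. The first such query can be answered by 1, with one queried object of the cycle declared essential. What remains is a path which has not been queried since the cycle was formed, and its shape does not depend on the chosen object. So the position with the path in place of the cycle is solvable with one query less.

| Case | change of $Y$ | change of $C$ | range |
|---|---|---|---|
| 1, 4 | $4+i$ | $4-i$ | $-2\le i\le2$ |
| 2, 6, 8 | $0$ | $0$ | |
| 3 | $2+i$ | $6-i$ | $2\le i\le3$ |
| 5 | $i$ | $4-i$ | $0\le i\le2$ |
| 7, 9 (I) | $i$ | $-i$ | $1\le i\le2$ |
| 7, 9 (II) | $-i$ | $i$ | $0\le i\le2$ |

Table 1: The changes of $Y$ and $C$.

By Table 1 we always have $Y\ge0$ and $Y+C\ge0$. Only option (I) decreases $C$, and it leaves $Y\le3$. Since $\ell\le2m$, we have at all times

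$$T\ge d+g\qquad\text{and}\qquad C\ge-3. \tag{1}$$

Let $\rho=1.324717\ldots$ be the real root of $\rho^3=\rho+1$. We put

$$\omega=\ln\rho\approx0.281200,\qquad \lambda=\rho-1=\rho^{-4},\qquad p=\lambda/\rho\approx0.245122,\qquad z=\rho^{-3}\approx0.430160 .$$

Then $1-p=\rho^{-1}$ and $1-z=\rho^{-2}$. Let $Z(H)=\sum_S\lambda^{|S|}$, summed over all covers. The *random cover* equals $S$ with probability $\lambda^{|S|}/Z(H)$. Its expected size is denoted by $E$.

**Lemma 2:** In the first phase $Z(H)\ge\rho^{\,n-2m-\ell/2}$. The size of the random cover has variance $O(n)$, and each query changes $E$ by $O(1)$.

**Proof:** Choose each object independently with probability $p$. The result is a cover with probability $\rho^{-n}Z(H)$.

Consider a chain of $r$ edges starting with a triple. The triple is met with probability $\rho^{-2}$, and given this, its link is not chosen with probability $\rho^{-2}$. Then the next pair is met with probability $1-\rho^{-3}=\rho^{-2}$, and its far end again is not chosen with probability $\rho^{-2}$. A final triple is only more likely to be met. So the chain is covered with probability at least $\rho^{-2r}$.

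For a chain of $r$ pairs let $P_1$ and $P_0$ be the covering probabilities given that the first object is chosen or is not chosen. The same calculation gives $\rho^{-2}P_0+\rho^{-3}P_1=\rho^{-2r}$. Together with $P_0\ge pP_1$ this yields $\rho^{-1}P_0+pP_1\ge\rho^{-2r-1}$. This proves the first claim.

For $r\ge2$ the size generating polynomial of the covers of a chain is $a(x)^{\top}\begin{pmatrix}x&1\\x&0\end{pmatrix}^{r-2}b(x)$, where the positive vectors $a,b$ depend only on the sizes of the end edges. At $x=\lambda$ the matrix has a simple dominant eigenvalue. Taking logarithmic derivatives, we see that the chain contributes $\mathrm{const}\cdot r+O(1)$ to the mean and $O(r)$ to the variance. A query changes $O(1)$ chains, edges, and free objects. $\square$

## 3. AN ADVERSARY STRATEGY BASED ON WEIGHTS

In the second phase $H$ is arbitrary. The adversary keeps a family of partial decisions, in which the undecided objects retain some chance of being essential. These chances are used to control the final number of essential objects.

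A *pattern* $\sigma$ consists of a coefficient $c_\sigma>0$, a set $D$ of objects, and a *level* $i\in\{0,1,2,3\}$ for each object outside $D$. We put

$$(a_0,a_1,a_2,a_3)=(\tfrac12,\tfrac14,\tfrac18,0),\qquad \xi_i=\lambda a_i,\qquad \pi_i=\frac{\xi_i}{1+\xi_i}.$$

An object used as an index stands for its level. The polynomial of the pattern is

$$P_\sigma=c_\sigma\prod_{v\in D}x_v\prod_{v\notin D}(1+a_vx_v).$$

Let $w(\sigma)=P_\sigma(\lambda,\ldots,\lambda)$ and $s(\sigma)=|D|+\sum_{v\notin D}\pi_v$. A family of patterns is *valid* if the sum of its polynomials is coefficientwise at most $\sum_S\prod_{v\in S}x_v$, summed over all covers of $H$. In a valid family each $D$ is a cover.

Patterns are split by the identity

$$\prod_{v\in Q}(1+u_v)-1=2\sum_{D\subseteq Q,\ |D|\text{ odd}}\ \prod_{v\in D}\frac{u_v}2\prod_{v\in Q\setminus D}\Big(1+\frac{u_v}2\Big). \tag{2}$$

**Lemma 3:** Each hypergraph of the first phase has a valid family with $\sum w(\sigma)=Z(H)$ whose patterns use only the levels 0 and 1, the latter for at most $n/2$ objects. Under the distribution $w(\sigma)/Z(H)$, the number $s(\sigma)$ has mean $E$ and variance $O(n)$.

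**Proof:** Start with $\prod(1+x_v)$ and treat the edges one by one. In each term whose set $D$ misses the current edge, remove the monomials missing the edge by (2). Finally write each remaining factor $1+x_v$ as $(1+x_v/2)+x_v/2$.

Only links can reach level 1, and of two consecutive links at least one lies in $D$. Moreover, $s(\sigma)$ is a conditional expectation of the size of the random cover, so Lemma 2 applies. $\square$

The weights depend on a parameter $\theta$. Let

$$\kappa=\tfrac12\Big(1+\frac{p\theta}{\omega}\Big),\qquad c=1-\kappa,\qquad \mu=6\omega c-(1-2p)\theta=4\omega-2\kappa\omega-\theta,$$

$$B=z^ce^{-\theta p(1-z)},\qquad A=\rho^\kappa B=(1-z)^ce^{\theta pz}.$$

Note that $c\omega+p\theta=\kappa\omega$. The parameter ranges from $\theta_0=-\omega/p\approx-1.1472$, where $\kappa=0$, to $\theta_1\approx0.6775$, where $\mu=0$. On this interval $\mu\ge0$, $c>0.2$, $A<0.958$, and $B<0.766$.

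Let $\nu(\theta)=0.035\,\theta^2/(1-1.1\theta)$ for $\theta\le0$ and $\nu(\theta)=0$ for $\theta\ge0$. Each object carries the charge $f=0.00018$. An object of level $i$ carries the further charge $\varphi_i$, where

$$\varphi_0=0,\qquad\varphi_1=0.00046,\qquad\varphi_2=0.002-0.0015\,\theta,$$

and $\varphi_3\approx0.0131-0.00633\,\theta$ is the affine function with $\varphi_3(0)=0.0131$ and $\varphi_3(\theta_0)=\nu(\theta_0)$. We define

$$y(\sigma)=w(\sigma)\exp\Big(\theta s(\sigma)-\sum_{v\notin D}\varphi_v\Big),$$

$$G_\sigma(\theta)=\ln y(\sigma)-fn-\kappa(\ln Z+\omega m)+\mu k+t\ln B .$$

Here $Z$ and $m$ are counters, updated as described below. Before each query they are upper bounds for $Z(H)$ and for the number of edges. The function $G_\sigma$ is affine in $\theta$. The *weight* of a family is $\sum_\sigma e^{G_\sigma(\theta)}$.

Three operations are used repeatedly.

- *Removing an object which lies in every $D$.* We decrease $k$ by 1 and divide $Z$ by $\lambda$. If we decrease $m$ by $r$, each $G_\sigma$ changes by $(r-2)\kappa\omega$, apart from the term $-fn$.
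- *Adding a free object.* We multiply the patterns by the two terms of $(1+x_v/2)+x_v/2$ and multiply $Z$ by $\rho$. By Jensen's inequality the weight is multiplied by at least $\rho^ce^{\theta p}=\rho^\kappa$, apart from the term $-fn$.
- *Adding $j\ge2$ objects which form a new edge.* We use (2) with $u_v=x_v$, multiply $Z$ by $\rho^j-1$, and increase $m$ by 1. In the same way the weight is multiplied by at least
$$R_j=\rho^{\kappa(j-1)}(1-\rho^{-j})^c\exp\frac{\theta jp}{\rho^j-1}.$$

For a set $Q$ containing no edge let $F(Q)$ be the set of objects $v$ such that some edge has only $v$ outside $Q$. The answer 0 would force these objects to be essential. We call $Q$ *deficient* if fewer than $2|F(Q)|$ edges meet $F(Q)$.

The adversary first reduces the query. If it has more than 100 objects, it is *truncated* to 100 of them. If it then has a deficient subset, it is replaced by a minimal one. Let $Q$ be the result, $j=|Q|$, and $F=F(Q)$. Let $q$ be the probability that the random cover misses $Q$. Supersets of covers are covers, so $q\le\rho^{-j}$.

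Each pattern with $D\cap Q=\emptyset$ is split into its *zero part*, obtained by setting $x_v=0$ on $Q$, and *pieces* whose sets $D$ meet $Q$.

- For $j\le3$ the pieces are given by (2) with $u_v=a_vx_v$. A factor $1+x_v/16$ is written as the average of $1+x_v/8$ and $1$.
- For $j\ge4$ they are given by $\prod(1+u_i)-1=\sum_iu_i\prod_{l>i}(1+u_l)$. So the objects before the $i$-th one get level 3.

The adversary has two moves. Both decrease $t$ by 1.

**Move 1** Answer 1 and add the edge $Q$. Keep the pieces and the patterns with $D\cap Q\ne\emptyset$. Multiply $Z$ by $1-q$ and increase $m$ by 1. If $j=1$, classify and remove the object, and decrease $m$ by 1, 2, or 3 according as it lay in no, one, or several edges before.

**Move 0** Keep the zero parts and multiply $Z$ by $\max(q,1/N)$. Remove the objects of $F$, which now lie in every $D$, together with their edges, and decrease $m$ by $2|F|$. Delete $Q$ from the other edges. Then continue with one of the following variants.

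(a) $Q$ is not deficient and the query was not truncated. Answer 0.

(b) $Q$ is not deficient and $j\ge2$. Answer 1, declare $F$ essential, and add the objects of $Q$ again as a new edge.

(c) $Q$ is deficient. Fix $v\in Q$ and let $F'=F(Q-v)$. Choose a minimal $F_0\subseteq F\setminus F'$ such that $F'\cup F_0\cup\{v\}$ meets all edges which meet $F$. Answer 1 and declare this set essential. The objects of $Q-v$ are either all declared non-essential or all added again as free objects. The $b$ objects of $F\setminus(F'\cup F_0)$ are added again as free objects, one at a time. For each of them $m$ is increased by 1, and for each but the first $k$ is increased by 1.

We check that (c) is correct. By the minimality of $Q$, at least $2|F'|$ edges meet $F'$. Each object of $F\setminus F'$ lies in an edge which contains $v$ and no other object of $F$. By the minimality of $F_0$, each object of $F_0$ lies in a further edge, which meets $F'\cup F_0\cup\{v\}$ in this object only. Hence at least $2|F|-b$ edges meet $F$. So $b\ge1$, and in the end $m$ is again an upper bound. Exactly $|F|-b+1$ objects are declared essential, in agreement with the change of $k$.

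The last $b-1$ additions in (c) are regarded as separate *steps* after the move. Objects waiting for their step are treated as non-essential, but they still count in the term $-fn$. Each such step multiplies the weight by at least $e^{\mu}\ge1$. All moves and steps preserve solvability and validity.

Let $\mathcal Y$ be the sum of $y(\sigma)$ over the family. Let $\mathcal Y_1$ be the sum over the patterns kept in Move 1, and $\mathcal Y_0$ the sum over the zero parts. The two moves multiply the weight by at least

$$\frac{\mathcal Y_1}{\mathcal Y\,A'(1-q)^\kappa}\qquad\text{and}\qquad\frac{\beta\,\mathcal Y_0}{\mathcal Y\,B\max(q,1/N)^\kappa}. \tag{3}$$

Here $A'=\rho^\kappa A$ if $Q$ is a single free object, $A'=B$ if $Q$ is a single object lying in several edges, and $A'=A$ otherwise. With the best variant of Move 0 we have:

- $\beta\ge e^{fj}$ if $j<100$,
- $\beta\ge\min(R_j,\rho^{\kappa(j-1)})$ if $j\ge2$.

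## 4. THE ANALYSIS OF A SINGLE QUERY

**Lemma 4:** Let $N\ge\rho^{100}$. For each $\theta\in[\theta_0,\theta_1]$, each valid family, and each query, some move multiplies the weight by at least $1-1/N$.

**Proof:** Consider a pattern with $D\cap Q=\emptyset$. Subtract the $y$-values of its pieces from its own $y$-value, and divide by the $y$-value of its zero part. The result $\Gamma$ depends only on the levels in $Q$. We show for all choices of these levels that

$$A'(1-q)^\kappa+B\,(\Gamma/\beta)\,q^\kappa\le1. \tag{4}$$

Since $\mathcal Y\le\mathcal Y_1+\mathcal Y_0\max\Gamma$, the lemma then follows from (3). If $q<1/N$, we apply (4) with $1/N$ in place of $q$, which costs at most the factor $1-1/N$.

*Preparations.* Let $\psi(x)=e^x-1-x$ and

$$h(\tau)=\frac{1-(1-z)e^{pz\tau}}{ze^{-p(1-z)\tau}},\qquad \eta(\theta)=-c\ln h(\theta/c).$$

By Hölder's inequality the left side of (4) is at most $\big(A'^{1/c}+(B\Gamma/\beta)^{1/c}\big)^c$. So for $A'\le A$ it suffices that

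$$\Gamma/\beta\le e^{-\eta}. \tag{5}$$

We have $h(0)=1$ and $h'(\tau)=-2\lambda e^{p(1-z/2)\tau}\sinh(pz\tau/2)$. The function $h$ is concave in our range. Hence $\eta$ is convex and $e^{-\eta(\theta)}\le h(\theta)\le1$. Evaluating at the two ends gives $\eta\le0.071$.

For $|\tau|\le1.15$ we have $|h'(\tau)|\le0.03427\,|\tau|e^{0.1924\tau}$. We integrate and use $-\ln h\le(1-h)/\sqrt h$. This gives

- $-\ln h(\tau)\le0.0174\,\tau^2/(1+0.117|\tau|)$ for $-1.15\le\tau\le0$,
- $-\ln h(\tau)\le0.0189\,\tau^2$ for $0\le\tau\le0.68$.

Therefore

$$\eta\le\nu\quad(\theta\le0),\qquad\eta\le0.049\,\theta^2\quad(0\le\theta\le0.26). \tag{6}$$

For $\theta\le0$ we write $x=-\theta$. The Taylor polynomial of degree 5 gives

$$(1+1.1x)\,\psi(-x)\ge\tfrac12x^2(1+0.5x). \tag{7}$$

**Case 1** $j=1$.

Omitting the index of the level, we have

$$\Gamma=e^{-\varphi}(1+\xi)e^{\theta\pi}-\xi e^\theta\le e^{-\varphi}(1-\gamma),\qquad\gamma=\xi\psi(\theta)-(1+\xi)\psi(\pi\theta).$$

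We claim that

$$\Gamma\le\min\big(e^{-\nu},h(\theta)\big). \tag{8}$$

Let $\theta\le0$. By (7),

$$(1+1.1x)\gamma\ge\tfrac12\xi x^2\big(1+0.5x-\pi(1+1.1x)\big).$$

For the levels 0 and 1 this is at least $0.035x^2$, so $\gamma\ge\nu$. For level 2 it gives

$$(1+1.1x)(\nu-\gamma)\le x^2(0.0155-0.00927x)\le0.0065x\le(1+1.1x)\varphi_2 .$$

For level 3 we have $\varphi_3\ge\nu$, since $\nu$ is convex.

For $\theta\ge0$ we have $\gamma\ge\pi\psi(\theta)\ge0.019\,\theta^2$ at the levels 0, 1, 2, and $\varphi_3\ge0.0088\ge0.0189\,\theta^2$. This proves (8).

Put $\alpha_0=ze^{-\theta p(1-z)}$ and $\alpha_1=(1-z)e^{\theta pz}$. Then $\alpha_1\ge\alpha_0$, and $\alpha_1+\Gamma\alpha_0\le1$ by (8). There are four possibilities.

- The object is free. Then $q=1/\rho$, and the left side of (4) is at most $\alpha_0+\Gamma\alpha_1\le\alpha_1+\Gamma\alpha_0$.
- The object is not free and $\theta\le0$. Then (5) holds.
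- The object lies in several edges and $\theta\ge0$. Then Hölder's inequality suffices, because $2B^{1/c}\le2z<1$.
- The object lies in one edge and $\theta\ge0$. In a random cover of the other edges, the rest of this edge is met with probability at least $p$. So $(1-q)/q\le\lambda/p=\rho$, which means $q\ge z$. The left side of (4) is concave in $q$. At $q=z$ its derivative is nonpositive and its value is at most $\alpha_1+\Gamma\alpha_0$.

**Case 2** $j\in\{2,3\}$.

Let $\Gamma^\circ$ be the value of $\Gamma$ without charges, and let $\bar s=\sum_{v\in Q}\pi_v\le0.42$. We restrict the pattern to $Q$ and give it the coefficient 1. Its pieces satisfy $\sum w\,(s-\bar s)=\bar s$. Hence

$$\Gamma^\circ=e^{\theta\bar s}\Big(1-\theta\bar s-\sum w\,\psi\big(\theta(s-\bar s)\big)\Big).$$

With $V=\sum w\min(1,s-\bar s)^2$ it follows that

$$1-\Gamma^\circ\ge Ve^{\theta\bar s}\psi(\theta)\quad(\theta\le0),\qquad 1-\Gamma^\circ\ge V\theta^2/2\quad(\theta\ge0).$$

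Suppose that level 3 does not occur. If $Q$ consists of two objects of level 2, then $V\ge0.073$ and $\bar s\le0.08$. Otherwise $\sum\xi_v\ge0.1217$ and $V\ge(1-\bar s)^2\sum\xi_v\ge0.093$. If level 2 does not occur either, then $V\ge0.11$. By (7), in all these cases $1-\Gamma^\circ\ge\nu$ for $\theta\le0$.

Now we include the charges. Halving an object of level $i$ raises its charge on average by $\Delta_i$, where

$$\Delta_0=\varphi_1,\qquad\Delta_1=\varphi_2-\varphi_1,\qquad\Delta_2=\tfrac12(\varphi_3-\varphi_2),\qquad\Delta_3=0 .$$

From $e^{-\Delta}\ge1-\Delta$ we get $\Gamma\le e^{-\sum\varphi_v}\big(\Gamma^\circ+r\sum\Delta_v\big)$, where the sums run over $Q$ and

$$r=(j-1)\,\xi_0e^\theta\big((1+\xi_1)\max(1,e^{\pi_1\theta})\big)^{j-1}.$$

Since $\beta\ge e^{fj}$, inequality (5) holds if

$$(1-\Gamma^\circ)+\sum_{v\in Q}(f+\varphi_v-r\Delta_v)\ge\eta. \tag{9}$$

At $\theta=0$ the numbers $\Delta_0,\Delta_1,\Delta_2$ are $0.00046$, $0.00154$, $0.00555$. For $j=3$ and $\theta\le0.01$ we have $r\Delta_i\le0.384\,\Delta_i(0)$. For $j=2$ and $\theta\le0.26$ we have $r\Delta_i\le0.233\,\Delta_i(0)$. In both ranges each term of the sum in (9) is at least $3\cdot10^{-6}$, and (9) follows from (6):

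- If level 3 occurs, its term is at least $\varphi_3\ge\eta$. Assume from now on that it does not occur.
- If $\theta\le0$, then $1-\Gamma^\circ\ge\nu$.
- If $j=3$ and $0\le\theta\le0.01$, then $\eta\le5\cdot10^{-6}$.
- If $j=2$ and $0\le\theta\le0.26$, each object of level 2 contributes at least $0.00049$. The difference $(0.049-V/2)\theta^2$ is at most $0$, $0.00017$, or $0.00085$ if there are no, one, or two such objects.

For larger $\theta$ we use $\ln\Gamma\le r\sum\Delta_v\le0.0064\,e^{1.16\theta}$. The convex function $0.0064\,e^{1.16\theta}+\eta$ is below $0.14<\kappa\omega$. It is below $\ln R_2\ge1.139\,\theta-\omega$ at both ends of $[0.26,\theta_1]$, and below $\ln R_3\ge1.045\,\theta$ at both ends of $[0.01,\theta_1]$. So (5) holds.

**Case 3** $j\ge4$.

Let $\delta=\varphi_3-\nu$. This function is concave and vanishes at $\theta_0$. Its maximum and its tangent at $\theta_0$ give $\delta\le\min(0.0135,\,0.045\kappa)$.

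The $y$-value of a single object outside $D$ is at most $(1+\xi)e^{\theta\pi}\le\bar y$. Here we may take $\bar y=e^{0.31\kappa}$ in general and $\bar y=e^{0.301\kappa}$ for $\theta\le0$, as one checks at the endpoints. Telescoping the sum of the pieces and using (8), we obtain

$$\Gamma\le e^{-j\varphi_3}+(e^{-\nu}-e^{-\varphi_3})\sum_{i=0}^{j-1}e^{-(j-1-i)\varphi_3}\,\bar y^{\,i}. \tag{10}$$

**Case 3.1** $\theta\ge0$ or $j=100$.

Let $u=\kappa j$. Then $\beta\ge0.82\,e^{0.21u}$ and $\Gamma\le e^{-j\varphi_3}+0.15(e^{0.31u}-1)$. Either $u\ge2$, or we have $j=100$, $\theta<0$, and $e^{-j\varphi_3}\le0.27$.

For $u\le12$, convexity in $u$ gives $\Gamma/\beta\le0.93\le e^{-\eta}$ in both situations. For $u\ge12$ we have $q^\kappa\le e^{-\omega u}$ and therefore $q^\kappa\Gamma/\beta\le0.025$. Then (4) holds because $A+0.025B<1$.

**Case 3.2** $\theta<0$ and $j<100$.

Here we use $q\le\rho^{-j}<z$. We have $A(1-z)^\kappa=\alpha_1\le1-z$ and $Bz^\kappa e^{-\nu}\le1-\alpha_1$. So the left side of (4) is at most

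$$\alpha_1\Big(\frac{1-q}{1-z}\Big)^\kappa+(1-\alpha_1)\frac{\Gamma e^\nu}{\beta}\Big(\frac qz\Big)^\kappa .$$

The first power is at least 1. Hence it suffices to bound this expression by 1 with $1-z$ in place of $\alpha_1$, that is, to show

$$\Gamma e^\nu\le\beta\,\Omega,\qquad\Omega=\frac{1-(1-z)^c(1-q)^\kappa}{z^cq^\kappa}.$$

Since $\Omega$ decreases on $(0,z]$, we may take $q=\rho^{-j}$. By (10),

$$\Gamma e^\nu\le1+\delta\sum_{i<j}(\bar y^{\,i}-1).$$

Let $j\le9$. The function $z^cq^\kappa+(1-z)^c(1-q)^\kappa$ is convex in $\kappa$ and equals 1 at $\kappa=0$. Since $\kappa\le\frac12$,

$$\Omega-1\ge\frac{2\kappa}z\Big(1-\sqrt{zq}-\sqrt{(1-z)(1-q)}\Big)\rho^{\kappa(j-3)} .$$

Table 2 compares the resulting bounds. Its middle column follows from the convexity of $\sum(\bar y^{\,i}-1)/\kappa$ and its values at $\kappa=0$ and $\kappa=\frac12$.

| $j$ | upper bound for $\Gamma e^\nu-1$ | lower bound for $\Omega-1$ |
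|---|---|---|
| 4 | $0.0135\,\kappa(1.806+0.73\kappa)$ | $0.0275\,\kappa(1+0.28\kappa)$ |
| 5, 6 | $0.0135\cdot6.1\,\kappa$ | $0.09\,\kappa$ |
| 7, 8, 9 | $0.0135\cdot17.5\,\kappa$ | $0.25\,\kappa$ |

Table 2: The bounds for $4\le j\le9$ and $0\le\kappa\le\frac12$.

Let $j\ge10$ and $\zeta=\kappa\omega(j-3)$. From $(1-z)^c(1-q)^\kappa\le1-cz-\kappa q$ we get $\Omega\ge1+c\,\psi(\zeta)$. Bounding the sum by an integral,

$$\Gamma e^\nu\le1+0.15\,\psi(1.53\zeta)\le1+0.36\,e^{0.53\zeta}\psi(\zeta).$$

Finally $\beta\ge\max(1,0.78e^\zeta)\ge0.87e^{0.53\zeta}$ and $c\ge\frac12$. Hence $\beta\,\Omega\ge1+0.43\,e^{0.53\zeta}\psi(\zeta)$. $\square$

## 5. THE CUT-OFF POINT FOR QUERIES OF ARBITRARY SIZE

The weight at $\theta_1$ will prevent the adversary from running out of objects. The weight at $\theta_0$ will prevent the use of too many essential objects. For this second purpose let $R=N^{2/3}$. Put $\pi_i'=\pi_i-0.027(1-\pi_i)>0$ for $i\le2$ and $\pi'_3=0$, and define

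$$W(\sigma)=|D|+\sum_{v\notin D}\pi'_v-k .$$

If $W(\sigma)<0$ for a pattern of a valid family, then $D$ is a cover of size less than $k$.

**Lemma 5:** In a solvable position, a valid family whose patterns satisfy $-3R\le W(\sigma)\le-R/2$ has weight at most $e^{O(R)}$ at $\theta_0$.

**Proof:** Fix $\sigma$ and let $P_\sigma[S]$ be the coefficient of $\prod_{v\in S}x_v$ in $P_\sigma$. The numbers $P_\sigma[S]\lambda^{|S|}/w(\sigma)$ form the distribution of a random set which contains $D$ and each other object $v$ independently with probability $\pi_v$.

Replace $\pi_v$ by $\pi'_v$, and let $I_v$ be the relative entropy of the new Bernoulli distribution with respect to the old one. The new random set has expected size $k+W(\sigma)$. By Chebyshev's inequality, with probability at least $\frac12$ its size lies in $[k-4R,k]$ and the logarithm of the likelihood ratio is at most $\sum I_v+R$. Hence

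$$\sum_{|S|\le k}P_\sigma[S]\ge w(\sigma)\exp\Big(4\omega k-\sum_{v\notin D}I_v-O(R)\Big).$$

On the other hand,

$$G_\sigma(\theta_0)\le\ln w(\sigma)+4\omega k+\theta_0\big(s(\sigma)-k\big)-\sum_{v\notin D}\varphi_v-\omega(2+z)t .$$

For the four levels the numbers $|\theta_0|(\pi_i-\pi_i')-I_i+\varphi_i(\theta_0)$ exceed $0.024$, $0.023$, $0.021$, and $0.02$, respectively. Summing over $\sigma$ and using validity, the weight is at most

$$e^{O(R)-\omega(2+z)t}\sum_{S\text{ admissible}}e^{-0.02(n-|S|)} .$$

Each answer 0 excludes a new object, so $S$ is identified with at most $n-|S|$ answers 0. The answer sequences form a prefix-free set of words of length at most $t$. So the last sum is at most $(1+e^{-0.02})^t$. The lemma follows from $\ln(1+e^{-0.02})<0.6833<\omega(2+z)$. $\square$

**Theorem:** There is an $N_0$ such that $M(K,N)=N-1$ whenever $N\ge N_0$ and $K<N\le2.995K$.

**Proof:** Assume that $M(K,N)\le N-2$ with $N$ large. We start in the solvable position of Lemma 1. Let $\varepsilon=0.000938$, so that $\omega(6K-2N)\ge\varepsilon N$.

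*The first phase.* The adversary follows Section 2, with $n=N-d-g$, $k=K-d$, and $t=N-1-T$. Let

$$U=E-(1-2p)k-pm-p(1-z)t-\frac{p\,\varepsilon N}{2\omega},\qquad\overline W=E-k-0.027(n-E).$$

The number $\overline W$ is the mean of $W(\sigma)$ over the family of Lemma 3. The phase lasts as long as $U<0$ and $\overline W<-2R$. Both inequalities hold at the beginning, and by Lemma 2 each query changes $U$ and $\overline W$ by $O(1)$.

Up to and including the end of the phase we have $\overline W<0$, so there is a cover of size less than $k$. Solvability then gives $t\ge0$, and (1) gives $n>0$. So the learner cannot stop, and the phase ends because one of the two inequalities fails.

At this time take the family of Lemma 3 and put $Z=Z(H)$. By Lemma 2 and (1),

$$X:=\ln Z+\omega(6k-m-3t)\ge\omega\big(6K-2N+3+\tfrac12C\big)\ge\varepsilon N .$$

The definition of $G_\sigma$ can be written as

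$$G_\sigma(\theta)=\ln\frac{w(\sigma)}Z+cX+\theta\big(s(\sigma)-(1-2p)k-pm-p(1-z)t\big)-fn-\sum_{v\notin D}\varphi_v .$$

The charges are at most $(f+\varphi_1/2)N=0.00041N$, and $c=\frac12-\frac{p\theta}{2\omega}$. We keep only the patterns with $|s(\sigma)-E|\le R/2$. By Chebyshev's inequality their $w$-values sum to at least $Z/2$. They satisfy

$$G_\sigma(\theta)\ge\ln\frac{w(\sigma)}Z+0.000059N+\theta U-O(R). \tag{11}$$

Suppose that $\overline W\ge-2R$. Then these patterns have $-3R\le W(\sigma)\le-R$. Since $U\le O(1)$ and $\theta_0<0$, inequality (11) at $\theta_0$ contradicts Lemma 5. Hence $\overline W<-2R$ and $|U|=O(1)$, and all kept patterns have $W(\sigma)\le-R$.

*The second phase.* Call a family *homogeneous* if the slopes of its functions $G_\sigma$ differ by at most 1. Define

$$\Phi=\min_{\theta_0\le\theta\le\theta_1}\Big(\ln\sum_\sigma e^{G_\sigma(\theta)}+R\theta^2\Big).$$

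Our family is a union of $O(R)$ homogeneous families. By (11) one of them has $\Phi\ge0.00005N$, and we continue with it.

The adversary plays in rounds of $L=\lceil N^{1/3}\rceil$ steps. A step is a move or one of the separate steps of variant (c). At the beginning of a round the adversary fixes a point $\theta^*$ at which the minimum is attained. All moves of the round are chosen by Lemma 4 for $\theta^*$.

In one step $W$ increases by $O(1)$ from a pattern to its successors, and the slope of $G_\sigma$ changes by $O(\log N)$. This holds because $j\le100$, because $1-q$ and $\max(q,1/N)$ are at least $1/N$, and because removing an object together with two edges leaves the slope unchanged.

At the end of the round we split the family into $O(L\log N)$ homogeneous families, in each of which either all or none of the patterns have $W(\sigma)\le-R$. We keep the one of largest weight at $\theta^*$. During the round the logarithm of the weight at $\theta^*$ has dropped by $O(\log N)$, and all slopes have moved by $O(L\log N)$. By the minimality of $\theta^*$, the new value of the expression defining $\Phi$ at any point $\theta$ is at least

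$$\Phi-O(\log N)-O(L\log N)\,|\theta-\theta^*|+R(\theta-\theta^*)^2\ \ge\ \Phi-O(\log^2N).$$

There are at most $N$ moves. Each separate step can be assigned to a different deleted edge, and at most $N$ edges are ever created. So there are $O(N^{2/3})$ rounds, and $\Phi\ge0.00004N$ after each of them.

If a kept family had $W(\sigma)>-R$ for the first time, it would satisfy $-R<W(\sigma)\le-R+O(L)$. Lemma 5 would then give $\Phi=O(R)$. Hence $W(\sigma)<0$ at all times, and the learner has to continue as long as $n>0$.

So we reach $n=0$ with $t\ge0$, and we end the last round there. Now $\sum w(\sigma)\le1$, $Z\ge1$, and $m\ge0$. At $\theta_1$ we have $\mu=0$ and $B<1$, so the weight at $\theta_1$ is at most 1. This gives $\Phi\le R$, a contradiction. $\square$

Let $\alpha^*$ be the infimum of all $\alpha$ such that $M(K,N)=N-1$ whenever $\alpha N\le K<N$ and $N$ is large. The theorem and the upper bound of Hu, Hwang, and Wang (1981) give the following bounds.

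**Corollary:** $1/3\le\alpha^*\le1/2.995<0.3339$.

## 6. DISCUSSION

The interval known to contain the asymptotic cut-off point had length about $0.036$. It now has length less than $0.0006$. For large $N$ the theorem also improves the bound of Fischer, Klasner, and Wegener for each query size $l\ge3$. We have not computed $N_0$, and the argument gives nothing for small $N$.

The first phase and the constant $\rho$ are tuned to the factor 3. The only loss of linear order comes from the charges $f$ and $\varphi_i$. To control the number of essential objects, the adversary needs undecided objects in the queries. Each splitting of a pattern uses up part of this freedom, and the charges pay in advance for the few objects which lose all of it. A way of restoring the level of an object without loss of weight would be a natural route to $\alpha^*=1/3$. The exact conjecture would in addition require removing the error terms of order $N^{2/3}\log^2N$.
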